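\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ciso}{\overline{\mathbb{C}}_{\mathrm{iso}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\Large Optimal ranking by elimination of questions: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to order $n$ experts from their noisy answers to $d$ questions, when a better
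expert is known to be at least as accurate on every question. The central theorem in the survey of
Carpentier and Verzelen states that the minimax risk of this problem is $n^{2/3}\sqrt d+n$ up to
logarithmic factors, and that this risk is attained in polynomial time. The existing proof, due to
Pilliat, Carpentier and Verzelen, combines a spectral method, a dimension reduction scheme and
iterated updates of a weighted graph. We give a short and self-contained proof that needs none of
these. Our estimator bins the experts by their total score, discards in each bin a constant
fraction of the questions, chosen for their low correlation with the score, and repeats. Its risk is at most of
order $(n^{2/3}\sqrt d+n)\log^6(nd)$, and the only concentration result in the analysis is the
bounded differences inequality. We also give a short proof of the lower bound.
\end{abstract}

\section{Introduction}

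\subsection{Ranking in the isotonic model.}
Ordering workers by ability is a basic task in crowdsourcing. Suppose that each of $n\geq2$ experts
answers the same $d\geq1$ questions. We record $Y_{i,k}=1$ when expert $i$ is right on question $k$,
and $Y_{i,k}=-1$ when this expert is wrong. The entries of $Y$ are independent, and
$\E_M[Y]=M$ for an unknown $M\in[0,1]^{n\times d}$. Write $M_i$ for the $i$-th row of $M$ and, for a
permutation $\pi$, write $M_{\pi^{-1}}$ for the matrix whose $r$-th row is $M_{\pi^{-1}(r)}$. Thus
$\pi(i)$ is the rank given to expert $i$. The isotonic model $\Ciso$ consists of the matrices $M$
such that all the columns of $M_{\pi^{*-1}}$ are non-increasing for some permutation $\pi^*$. The loss
of an estimated ranking $\hat\pi$ is $\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2$.

\subsubsection{Literature review.}
Three lines of work are close to ours.
\begin{itemize}
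\item Flammarion, Mao and Rigollet~\cite{FMR19} found the optimal rate for reconstructing $M$ in
this model. Their efficient procedure compares the rows two at a time, and its ranking step costs
about $n\sqrt d$.
\item When the questions are ordered too, Mao, Pananjady and Wainwright~\cite{MPW20} compare
experts through partial row sums and sort the resulting graph. Liu and Moitra~\cite{LM20} showed
how to use the other experts to decide which questions should be summed. This idea was developed
in~\cite{PCV23,GCV24} with hierarchical sorting trees.
\item For the isotonic model itself, Pilliat, Carpentier and Verzelen~\cite{PCV24} identified the
optimal ranking rate and attained it with their iterative soft ranking (ISR) algorithm. The
survey~\cite{CV25} is built around this result, which it states as Theorem~5.1 and for which it
outlines the argument of~\cite{PCV24}. We know of no other proof.
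\end{itemize}

\subsubsection{Main result.}
We prove \cite[Theorem~5.1]{CV25} in the following explicit form.

\begin{theorem}[Permutation estimation]\label{thm:main}
There are numerical constants $c,c'>0$ such that the following holds for all $n\geq2$ and $d\geq1$,
with $\rho:=n^{2/3}\sqrt d+n$.
\begin{enumerate}
\item The estimator $\hat\pi$ of Section~\ref{ss:estimator} is computed in
$O(n^2(n+d)\log^2(nd))$ arithmetic operations, and
\[
\sup_{M\in\Ciso}\E_M\big[\|M_{\hat\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\big]\leq c\,\rho\log^6(nd)\enspace .
\]
\item Every estimator $\tilde\pi$ satisfies
$\sup_{M\in\Ciso}\E_M\big[\|M_{\tilde\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\big]\geq c'\rho$.
\end{enumerate}
\end{theorem}

Like ISR, our estimator is randomized. The minimax rate does not depend on whether randomization
is allowed, see Remark~\ref{rem:derand}.

\subsection{Elimination of questions.}
The score of an expert on a set $Q$ of questions has noise of order $\sqrt{|Q|}$, so small sets give
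sharper comparisons. Earlier procedures search for the informative questions. We only look for a
constant fraction of \emph{uninformative} ones, which is much easier. In a group of experts with
similar scores, the covariances between the questions and the score add up to the variance of the
score, which is small. By monotonicity they are all non-negative. Hence most of them are small,
and we show that little is lost by dropping the corresponding questions for good. After
$O(\log d)$ rounds almost no question is left, and the costs of the rounds add up.

Several devices are borrowed. Sorting a graph of significant comparisons, made on data-driven sets
of questions, comes from~\cite{MPW20,LM20,PCV24}. Our statistic is a clipped version of the
item--total covariance of classical test theory~\cite{LN68}, and removing the questions where it is
low is modeled on peeling algorithms for dense subgraphs~\cite{Cha00,BKV12}. Random partitions are
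a standard way to keep close points together~\cite{Bar96,Aro98}. Applying each of several trees to
the data that it has not seen is the out-of-bag principle of random forests~\cite{Bre01}. The hard
instances in the lower bound are a variant of those of~\cite{PCV24,CV25}.

\subsection{Notation and organization.}
For $x\in\mathbb R^d$ and $Q\subset[d]$, let $x(Q):=\sum_{k\in Q}x_k$ and $x(k):=x_k$. An interval
of experts is a set of consecutive integers. The letter $c$ denotes numerical constants that may
vary from line to line. We fix
\[
L:=\lceil100\log(nd)\rceil\ ,\qquad \omega:=20L\,\frac{\rho}{n}=20L\Big(1+\frac{\sqrt d}{n^{1/3}}\Big)\enspace .
\]
In the analysis of the upper bound, we relabel the experts so that $\pi^*$ is the identity. Then
\[
\Delta_{a,b}:=M_a-M_b\in[0,1]^d\quad\text{for } a\leq b\enspace,
\]
and every coordinate of $\Delta_{a,b}$ is non-decreasing as the interval $[a,b]$ grows.

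We use the bounded differences inequality~\cite{McD89}. If $F$ is a function of independent
variables, and modifying the $l$-th variable changes $F$ by at most $c_l$, then
$\P[F-\E F\geq s]\leq\exp(-2s^2/\sum_lc_l^2)$ for all $s>0$, and the same holds for $-F$. For sums,
this is Hoeffding's inequality.

Section~\ref{sec:reduction} reduces the loss to a bound on inverted pairs.
Section~\ref{sec:warmup} treats one round of elimination. Section~\ref{sec:general} defines the
estimator and derives Theorem~\ref{thm:main}. The remaining proofs are in the appendix.

\section{From ranking to pairwise comparisons}\label{sec:reduction}

We shall attach an error budget $R_i$ to each expert $i$. An interval $[a,b]$ of experts is said to
be \emph{$R$-narrow} if $\|M_i-M_j\|_2^2\leq R_i+R_j$ for all $i,j\in[a,b]$. Inversions of
narrow intervals are harmless.

\begin{lemma}\label{lem:reduction}
Let $R\in[0,\infty)^n$ and let $\pi$ be a permutation. Assume that $[a,b]$ is $R$-narrow whenever
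$a<b$ and $\pi(a)>\pi(b)$. Then $\|M_{\pi^{-1}}-M\|_F^2\leq2\sum_iR_i$.
\end{lemma}

\section{Eliminating questions: warm-up over a single group}\label{sec:warmup}

Consider a set $P$ of $N\geq1$ experts, a set $B$ of questions and a scale $h>0$. Let
$\phi(s):=(-2h)\vee(s\wedge2h)$. For $k\in B$, define
\begin{equation}\label{eq:Z}
Z_k:=\frac1N\sum_{i,j\in P:\ i<j}\phi\big(Y_i(B)-Y_j(B)\big)\,(Y_{i,k}-Y_{j,k})\enspace .
\end{equation}
The summand is symmetric in $(i,j)$, so $Z_k$ is computed without knowing the order of the experts.
Let $D(P,B,h)$ be the set of the $\lceil|B|/2\rceil$ questions with the smallest $Z_k$, ties being
broken by index. The next lemma is the heart of the proof. It says that two experts whose scores
on $B$ are close are also close, in Euclidean norm, on $D(P,B,h)$. Put
\[
\Gamma(N,h):=L\omega N+h\sqrt{L(N+1)}\ ,\qquad
\kappa_P(a):=\frac1{1+|P\cap[1,a]|}+\frac1{1+|P\cap[a,n]|}\enspace .
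\]

\begin{lemma}[Cost of one elimination]\label{lem:step}
Fix non-empty sets $P$ and $B$, and $h>0$, such that $L|B|\leq h^2\leq4L|B|$ and
$\Delta_{i,j}(B)\leq2\omega h$ for all $i<j$ in $P$. With probability at least
$1-(2n+d)e^{-L/8}$, all experts $a<b$ in $[n]$ with $\Delta_{a,b}(B)\leq4h$ satisfy
\begin{equation}\label{eq:step}
\sum_{k\in D(P,B,h)}\Delta_{a,b}(k)^2\leq c_0\,\Gamma(|P|,h)\,\big[\kappa_P(a)+\kappa_P(b)\big]\enspace ,
\end{equation}
where $c_0:=832$.
\end{lemma}

The sum of $\kappa_P$ over $P$ is a harmonic sum. Up to a logarithm, $\Gamma(|P|,h)$ is therefore
the cost of the elimination for the whole group.

\section{Ranking the experts: the full procedure}\label{sec:general}

\subsection{Construction of the estimator.}\label{ss:estimator}
We first describe one random tree. All the following draws are independent of each other and
of $Y$. Each expert is put in one of $2L$ batches $I_1,\dots,I_{2L}$, chosen uniformly. The experts
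of $I_{L+1},\dots,I_{2L}$ are said to be \emph{held out}. For each $t\in[L]$, we draw a uniform shift
$U_t\in[0,1]$ and a uniformly random subset $A_t\subset[d]$. For $i\in I_t$, we define
$X_i\in\mathbb R^d$ by $X_{i,k}:=2Y_{i,k}\1\{k\in A_t\}$. This is an unbiased estimate of $M_i$ that
leaves the answers outside $A_t$ unused.

Each node $u$ of the tree carries a set $Q_u$ of questions and the noise scale
$h_u:=\sqrt{L|Q_u|}$. The root is at level $1$ and carries $[d]$. A node $u$ at level $t$ is a leaf
if $|Q_u|<L$ or $t=L+1$. Otherwise it is \emph{internal}, and we process it in two steps.
\begin{enumerate}
\item \textbf{Binning.} Cut $\mathbb R$ into the bins
$[\omega h_u(z+U_t),\,\omega h_u(z+1+U_t))$, $z\in\mathbb Z$. The node $u$ has one child $v$ for each
bin, and this bin is denoted by $J_v$. The \emph{path} of a vector $x\in\mathbb R^d$ starts at the
root and moves from each internal node $u$ to the child $v$ such that $x(Q_u)\in J_v$.
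\item \textbf{Elimination.} For each child $v$ of $u$, let $P_v$ be the set of experts $i\in I_t$ such
that the path of $X_i$ visits $v$. With $B_u:=Q_u\setminus A_t$, set
\[
Q_v:=Q_u\setminus D(P_v,B_u,h_u)\quad\text{if }P_v\neq\emptyset\ ,\qquad
Q_v:=\emptyset\quad\text{if }P_v=\emptyset\enspace .
\]
\end{enumerate}
Once the tree is built, it draws an \emph{arrow} $a\to b$ between two held-out experts whenever
\begin{equation}\label{eq:arrow}
Y_a(Q_u)-Y_b(Q_u)>2h_u\quad\text{for some internal node }u\enspace .
\end{equation}
We grow $L$ such trees from the same data $Y$, with independent draws. The estimator $\hat\pi$ is any
permutation such that $\hat\pi(a)<\hat\pi(b)$ for every arrow $a\to b$ of every tree. If the arrows
form a cycle, $\hat\pi$ is arbitrary.

The sets $P_v$ of a tree are disjoint. Hence a tree has at most $n+1$ internal nodes, and only these
have to be stored. For each tree, the paths cost $O(nLd)$ operations, the sets $D(P_v,B_u,h_u)$ cost
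$O(n^2d+ndL)$ in total, and the arrows cost $O(n^2(n+d))$. A topological sort then gives $\hat\pi$.
This proves the running time stated in Theorem~\ref{thm:main}.

\subsection{Upper bound.}
The choice of $\omega$ is explained by the following informal count, in which we drop logarithms.
Mean scores vary by at most $d$, so the root has about $\sqrt d/\omega$ occupied bins. By
Lemma~\ref{lem:step}, a bin with $N$ experts costs $\omega N+\sqrt{Nd}$. The total is at most
$\omega n+(nd^{3/2}/\omega)^{1/2}$, which is of order $n^{2/3}\sqrt d$ for $\omega=\sqrt d/n^{1/3}$.
The deeper levels turn out to cost no more, and we obtain the following statement.

\begin{proposition}[One tree]\label{prop:tree}
One can associate with the random tree an event $\xi$ with $\P_M[\xi^c]\leq c(nd)^{-2}$, a random
vector $R\in[0,\infty)^n$, and a random set of pairs $a<b$, called \emph{covered} pairs, with the
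following properties.
\begin{enumerate}
\item Given $Y$, each pair $a<b$ is covered with probability at least $1/8$.
\item On $\xi$, every arrow $a\to b$ satisfies $a<b$. Moreover, for every covered pair $a<b$,
either the arrow $a\to b$ is drawn or $[a,b]$ is $R$-narrow.
\item $\E_M[\1_\xi\sum_iR_i]\leq cL^5\rho$.
\end{enumerate}
\end{proposition}

The first part of Theorem~\ref{thm:main} follows. Indeed, the trees are independent given $Y$. Outside
an event of probability at most $cL(nd)^{-2}+n^2(7/8)^L\leq c/(nd)$, the events $\xi$ of all the trees
hold and every pair is covered by some tree. In that case the arrows form no cycle. If $a<b$ and
$\hat\pi(a)>\hat\pi(b)$, then no tree draws $a\to b$, so $[a,b]$ is $\bar R$-narrow, where $\bar R$ is
the sum of the vectors $R$ of the $L$ trees. Lemma~\ref{lem:reduction} bounds the loss by
$2\sum_i\bar R_i$. Since the loss never exceeds $nd$, the risk is at most $cL^6\rho$.

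\subsection{Minimax lower bound.}
We stack $m$ groups of experts at well separated heights. In each group, half of the experts have an
advantage $\lambda$ on a hidden set containing a fraction $p$ of the questions.

\begin{proposition}\label{prop:lower}
Define the parameters
\[
\begin{array}{llll}
m=\lceil n^{1/3}\rceil\ ,&\lambda=1/(4m)\ ,&p=m/(4\sqrt d)&\quad\text{if }\sqrt d\geq64n^{1/3}\ ;\\[2pt]
m=1\ ,&\lambda=1/(16\sqrt d)\ ,&p=1&\quad\text{otherwise}\enspace .
\end{array}
\]
There is a prior on $\Ciso$ under which every estimator has expected loss at least
$\lfloor n/2\rfloor\lambda\sqrt d/256$.
\end{proposition}

In the first case, $n\lambda\sqrt d\geq n^{2/3}\sqrt d/8\geq\rho/16$. In the second case,
$n\lambda\sqrt d=n/16$ and $\rho\leq65n$. This gives the second part of Theorem~\ref{thm:main}.

\subsection{Comparison with the earlier proof.}
The ISR algorithm~\cite{PCV24} updates a weighted graph repeatedly. Around each expert, it extracts
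a neighborhood from the current graph, selects questions from envelopes formed by the experts above
and below, and computes weights by a spectral method. Its guarantee requires a grid of well spaced
thresholds, and its analysis uses an operator norm bound for Wishart-type matrices. Here the single
statistic~\eqref{eq:Z} replaces both the envelopes and the spectral step, and the random shifts
take care of the experts near the boundary of a group. The graph is built once, at the end. The
approximation of isotonic matrices by block matrices \cite[Lemma~2.1]{CV25} is not needed either: we
only use $\|x\|_2^2\leq\|x\|_1\|x\|_\infty$.

As a by-product, the logarithmic factor, which is of order $[\log(n)\log(nd)]^{12}$ in
\cite[Theorem~2.2]{PCV24}, becomes $\log^6(nd)$. Also, our batches consist of experts and not of
repeated observations. We therefore work directly with one observation per entry, as in the
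statement of~\cite{CV25}, whereas \cite{PCV24} uses Poisson sampling. That paper also treats sparse
sampling and unbounded sub-Gaussian noise. These extensions are not part of
\cite[Theorem~5.1]{CV25}, and we do not consider them.

\appendix

\section{Proofs of the upper bound}

\subsection{Proof of Lemma~\ref{lem:reduction}}
The loss equals $\sum_i\|M_i-M_{\pi(i)}\|_2^2$. Fix $i$ and suppose that $j:=\pi(i)>i$. The $j-1$
experts ranked before $i$ cannot all belong to $[1,j-1]\setminus\{i\}$, so some $b\geq j$ has
$\pi(b)<\pi(i)$. The interval $[i,b]$ is then $R$-narrow and contains $j$. Hence
$\|M_i-M_{\pi(i)}\|_2^2\leq R_i+R_{\pi(i)}$. The case $\pi(i)<i$ is symmetric and the case $\pi(i)=i$
is trivial. Summing over $i$ gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Write $N=|P|$, $D=D(P,B,h)$ and $\Gamma=\Gamma(N,h)$. We compare $Z_k$ with its noiseless analogue
\[
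g_k:=\frac1N\sum_{i,j\in P:\ i<j}\big(\Delta_{i,j}(B)\wedge h\big)\,\Delta_{i,j}(k)\ \geq0\enspace .
\]

\step{Step 1: Lower bound on $Z_k$.}
Fix $i<j$ in $P$ and $k\in B$. Let $S=Y_i(B)-Y_j(B)$ and $\mu=\E S=\Delta_{i,j}(B)\geq0$. The
variable $S':=S-\mu+(\mu\wedge h)$ satisfies $S'\leq S\leq2d$, and $S'\leq2h$ unless $S-\mu>h$.
Hence $\phi(S)\geq S'\wedge2h\geq S'-2d\,\1\{S-\mu>h\}$. By Hoeffding's inequality and $h^2\geq L|B|$,
\[
\E[\phi(S)]\geq(\mu\wedge h)-2de^{-L/4}\geq(\mu\wedge h)-1\enspace .
\]
Let $T=Y_{i,k}-Y_{j,k}$. Since $S-T$ is independent of $T$, the conditional expectation
$\E[\phi(S)\mid T]$ is a non-decreasing function of $T$. Its covariance with $T$ is therefore
non-negative. As $\E T=\Delta_{i,j}(k)\in[0,1]$, we get
\[
\E[\phi(S)T]\geq\E[\phi(S)]\,\E[T]\geq(\mu\wedge h)\,\Delta_{i,j}(k)-1\enspace .
\]
Summing over the pairs gives $\E Z_k\geq g_k-N$. Each summand in~\eqref{eq:Z} lies in $[-4h,4h]$, so
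modifying one of the $N$ rows changes $Z_k$ by at most $8h$. By the bounded differences inequality,
with probability at least $1-de^{-L/8}$,
\begin{equation}\label{eq:Zlower}
Z_k+\varepsilon\geq g_k\geq0\quad\text{for all }k\in B\ ,\qquad\text{where }\varepsilon:=N+2h\sqrt{LN}\enspace .
\end{equation}

\step{Step 2: The discarded questions have small $g_k$.}
With probability at least $1-2ne^{-L/2}$, we have $|Y_i(B)-M_i(B)|\leq h$ for all $i\in P$. From now on,
we assume that this event and~\eqref{eq:Zlower} hold. Then
$|Y_i(B)-Y_j(B)|\leq(2\omega+2)h\leq3\omega h$ for $i,j\in P$, so that
\[
\sum_{l\in B}Z_l=\frac1N\sum_{i<j}\phi\big(Y_i(B)-Y_j(B)\big)\big(Y_i(B)-Y_j(B)\big)
\leq3N\omega h^2\leq12L\omega N|B|\enspace .
\]
If $k\in D$, at least $|B|/2$ questions $l\in B$ satisfy $Z_l\geq Z_k$. All the numbers
$Z_l+\varepsilon$ are non-negative, and hence
\begin{equation}\label{eq:gupper}
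g_k\leq Z_k+\varepsilon\leq\frac2{|B|}\sum_{l\in B}(Z_l+\varepsilon)\leq24L\omega N+2\varepsilon\leq26\,\Gamma\enspace .
\end{equation}

\step{Step 3: From $g_k$ to Euclidean distances.}
Fix $a<b$ with $\Delta_{a,b}(B)\leq4h$. Let $\alpha=|P\cap[1,a]|$, $\beta=|P\cap[b,n]|$ and
$V(a,b)=\sum_{k\in D}\Delta_{a,b}(k)^2$. If $\alpha\beta=0$, then $\kappa_P(a)+\kappa_P(b)\geq1$
and $V(a,b)\leq\Delta_{a,b}(B)\leq4h\leq4\Gamma$, so~\eqref{eq:step} holds. Assume now that
$\alpha,\beta\geq1$. Each of the $\alpha\beta$ pairs in $P$ with $i\leq a<b\leq j$ satisfies
$\Delta_{i,j}(k)\geq\Delta_{a,b}(k)$ and $\Delta_{i,j}(B)\wedge h\geq\Delta_{a,b}(B)/4$. Therefore
$4Ng_k\geq\alpha\beta\,\Delta_{a,b}(B)\Delta_{a,b}(k)$, and~\eqref{eq:gupper} yields
\begin{equation}\label{eq:V}
V(a,b)\leq\Delta_{a,b}(B)\max_{k\in D}\Delta_{a,b}(k)\leq104\,\Gamma\,\frac N{\alpha\beta}\enspace .
\end{equation}
Let $q$ be a median of $P$, so that $P\cap[1,q]$ and $P\cap[q,n]$ both have at least $N/2$ elements.
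If $q\leq a$ or $q\geq b$, then $\alpha\vee\beta\geq N/2$ and~\eqref{eq:V} gives
$V(a,b)\leq208\,\Gamma(1/\alpha+1/\beta)$. If $a<q<b$, we apply~\eqref{eq:V} to the pairs $(a,q)$ and
$(q,b)$, and obtain
\[
V(a,b)\leq2V(a,q)+2V(q,b)\leq416\,\Gamma\,(1/\alpha+1/\beta)\enspace .
\]
Since $1/\alpha\leq2\kappa_P(a)$ and $1/\beta\leq2\kappa_P(b)$, this proves~\eqref{eq:step}. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}
An \emph{edge} $(u,v)$ consists of an internal node $u$ and one of its children $v$. For such an edge,
we put $\Gamma_v:=\Gamma(|P_v|,h_u)$. For $t\in[L+1]$, let $\cF_t$ be generated by the partition
into batches, by $(U_s,A_s)_{s<t}$, and by the rows of $Y$ indexed by $I_1\cup\dots\cup I_{t-1}$. The
nodes at levels $1,\dots,t$, with their bins and their sets of questions, are $\cF_t$-measurable.
Given $\cF_t$, the variables $(U_s,A_s)_{s\geq t}$ and the remaining rows of $Y$ are independent and
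have their original distributions.

\step{Step 1: The event $\xi$.}
Let $\xi$ be the event on which the following five properties hold.
\begin{itemize}
\item[(a)] $|X_i(Q_u)-M_i(Q_u)|\leq h_u$ for all $t\in[L]$, all $i\in I_t$ and all internal $u$ at
level at most $t$.
\item[(b)] $|Y_i(Q_u)-M_i(Q_u)|\leq h_u$ for all held-out $i$ and all internal $u$.
\item[(c)] $|B_u|\geq|Q_u|/4$ for all internal $u$.
\item[(d)] Every interval of $2L^2$ experts meets each of $I_1,\dots,I_L$.
\item[(e)] For every edge $(u,v)$ and all $i<j$ with $\Delta_{i,j}(Q_u)\leq4h_u$,
\[
\sum_{k\in Q_u\setminus Q_v}\Delta_{i,j}(k)^2\leq c_0\Gamma_v\big[\kappa_{P_v}(i)+\kappa_{P_v}(j)\big]\enspace .
\]
\end{itemize}
By Hoeffding's inequality, each inequality in (a), (b) and (c) fails with conditional probability at
most $2e^{-L/8}$. For (a), we condition on $\cF_t$, given which the $X_{i,k}$, $k\in Q_u$, are
independent, lie in $[-2,2]$ and have means $M_{i,k}$. For (b), we condition on $\cF_{L+1}$. For (c),
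we condition on $\cF_t$, where $t$ is the level of $u$, and use $|Q_u|\geq L$. Property (d) fails with
probability at most $nL(1-\frac1{2L})^{2L^2}\leq nLe^{-L}$.

We turn to (e). If $P_v=\emptyset$, it holds because the left-hand side is at most
$4h_u\leq4\Gamma_v$. For the other edges leaving level $t$, we condition on $\cF_t$, $U_t$, $A_t$ and
$(X_i)_{i\in I_t}$. This fixes the sets $P_v$ and $B_u$, and it does not affect the distribution of
the entries of $Y$ in $I_t\times([d]\setminus A_t)$. It also determines whether (a) and (c) hold for
this value of $t$. If they do, then $L|B_u|\leq h_u^2\leq4L|B_u|$. Moreover, for $i<j$ in $P_v$, both
$X_i(Q_u)$ and $X_j(Q_u)$ lie in $J_v$, so that
\[
\Delta_{i,j}(B_u)\leq\Delta_{i,j}(Q_u)\leq(\omega+2)h_u\leq2\omega h_u\enspace .
\]
Lemma~\ref{lem:step} thus applies to $(P_v,B_u,h_u)$, and gives (e) for this edge with conditional
probability at least $1-(2n+d)e^{-L/8}$.

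There are at most $n+1$ internal nodes and at most $n$ non-empty sets $P_v$. A union bound gives
$\P[\xi^c]\leq cn^2de^{-L/8}\leq c(nd)^{-2}$. Note also that (c) forces $|Q_v|\leq\frac78|Q_u|$ along
every edge. As $(7/8)^Ld<1$, every leaf carries fewer than $L$ questions on $\xi$.

\step{Step 2: Covered pairs.}
We say that an expert $a$ has \emph{margin $r$} at the edge $(u,v)$ if
\[
[M_a(Q_u)-rh_u,\ M_a(Q_u)+rh_u]\subset J_v\enspace .
\]
A pair $a<b$ is \emph{covered} if both experts are held out and $a$ has margin $5$ at every edge of the
path of $M_a$. Given $Y$, both experts are held out with probability $1/4$. Given $Y$ and $\cF_t$, the
shift $U_t$ is uniform, so the margin condition fails at level $t$ with probability at most
$10/\omega\leq1/(2L)$. Summing over $t\in[L]$ proves the first claim.

\step{Step 3: The budgets $R_i$.}
For a node $v$ other than the root, let $C_v$ be the set of experts that have margin $1$ at every
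edge between the root and $v$. Define
\[
R_i:=L+c_0\sum_{v:\ i\in C_v}\Gamma_v\,\kappa_{P_v}(i)\enspace .
\]
Assume that $\xi$ holds. By (b), an arrow $a\to b$ implies $M_a(Q_u)>M_b(Q_u)$ for some $u$, and hence
$a<b$. Now let $a<b$ be a covered pair for which $a\to b$ is not drawn. By (b) again,
$\Delta_{a,b}(Q_u)\leq4h_u$ for all internal $u$. Since $a$ has margin $5$ along the path of $M_a$,
every expert in $[a,b]$ has margin $1$ along this path. That is, $[a,b]\subset C_v$ for each of its
edges $(u,v)$. The sets $Q_u\setminus Q_v$ of these edges, together with the set carried by the final
leaf, form a partition of $[d]$. For $i<j$ in $[a,b]$, we sum (e) along the path and bound the
contribution of the leaf by $L$. This gives $\|M_i-M_j\|_2^2\leq R_i+R_j$, which proves the second
claim.

\step{Step 4: Summing the budgets in one node.}
Assume that $\xi$ holds, and let $v$ be at level $t+1$. The set $C_v$ is an interval, because
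$i\mapsto M_i(Q)$ is monotone for every $Q$. By (a), we have $C_v\cap I_t\subset P_v$. It then follows
from (d) that each of the monotone functions $i\mapsto|P_v\cap[1,i]|$ and $i\mapsto|P_v\cap[i,n]|$
takes any given value at most $2L^2$ times on $C_v$. Hence
$\sum_{i\in C_v}\kappa_{P_v}(i)\leq4L^2\sum_{s=0}^n(1+s)^{-1}\leq4L^3$.

Call a node \emph{occupied} if it lies on the path of at least one row of $M$, and let $\cV$ be the set
of occupied nodes other than the root. If $C_v\neq\emptyset$, then $v\in\cV$. Thus, on $\xi$,
\begin{equation}\label{eq:sumR}
\sum_iR_i\leq nL+4c_0L^3\sum_{v\in\cV}\Gamma_v\enspace .
\end{equation}

\step{Step 5: Summing over the nodes.}
This step does not use $\xi$. Let $\mathcal U_t$ be the set of occupied internal nodes at level $t$,
and let $\nu_u$ be the number of occupied children of $u$. Define
\[
\Sigma_0:=d\ ,\qquad\Sigma_t:=\sum_{u\in\mathcal U_t}\nu_u|Q_u|\quad\text{for }t\in[L]\enspace .
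\]
Sets of questions shrink along edges, so $\sum_{u\in\mathcal U_t}|Q_u|\leq\Sigma_{t-1}$. The experts
$i$ such that the path of $M_i$ visits $u\in\mathcal U_t$ form an interval $[a_u,b_u]$. These intervals
are disjoint, and therefore
\[
\sum_{u\in\mathcal U_t}\Delta_{a_u,b_u}(Q_u)\leq\sum_{u\in\mathcal U_t}\Delta_{a_u,b_u}([d])\leq\Delta_{1,n}([d])\leq d\enspace .
\]
On average over $U_t$, a segment of length $s$ meets $1+s/(\omega h_u)$ bins of $u$. This gives
$\E[\nu_u\mid\cF_t]\leq1+\Delta_{a_u,b_u}(Q_u)/(\omega h_u)$. As $|Q_u|/h_u\leq\sqrt d$, we obtain
$\E\Sigma_t\leq\E\Sigma_{t-1}+d^{3/2}/\omega$. For every $t\in[L]$, it follows that
\[
\E\Sigma_t\leq d+Ld^{3/2}/\omega\leq2dn^{1/3}\enspace .
\]
Recall that $\Gamma_v=L\omega|P_v|+L\sqrt{(|P_v|+1)|Q_u|}$, where $u$ is the parent of $v$. We have
$\sum_v|P_v|\leq n$ and $|\cV|\leq nL$. By the Cauchy--Schwarz and Jensen inequalities,
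\[
\E\sum_{v\in\cV}\Gamma_v\leq L\omega n+L\Big(2nL\sum_{t=1}^L\E\Sigma_t\Big)^{1/2}
\leq20L^2\rho+2L^2n^{2/3}\sqrt d\leq22L^2\rho\enspace .
\]
Together with~\eqref{eq:sumR}, this proves the third claim. \qed

\begin{remark}[Non-randomized estimators]\label{rem:derand}
The minimax upper bound also holds when the infimum is restricted to functions of $Y$ alone. Let
$r_i\in[n]$ be a median of $\hat\pi(i)$ given $Y$, let $\bar\pi$ rank the experts by increasing $r_i$,
and let $M'$ have rows $M'_i=M_{r_i}$. Given $Y$, the rank $r_i$ lies between $i$ and $\hat\pi(i)$ with
probability at least $1/2$. Hence $\E\|M'-M\|_F^2$ is at most twice the risk of $\hat\pi$. The columns of
$M'_{\bar\pi^{-1}}$ are non-increasing, so the rearrangement inequality gives
$\|M'_{\bar\pi^{-1}}-M\|_F\leq\|M'-M\|_F$. By the triangle inequality,
$\|M_{\bar\pi^{-1}}-M\|_F\leq2\|M'-M\|_F$. The risk of $\bar\pi$ is thus at most eight times that of
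$\hat\pi$.
\end{remark}

\section{Proof of the lower bound}

We prove Proposition~\ref{prop:lower} by Assouad's method. We use the inequalities
$2\,\mathrm{TV}^2\leq\mathrm{KL}\leq\chi^2$, and the fact that a test between two equally likely
distributions errs with probability at least $(1-\mathrm{TV})/2$, see \cite[Chapter~2]{Tsy09}. Both
choices of parameters satisfy $\lambda p\sqrt d=1/16$ and $2\lambda m\leq1/2$. The first one also
satisfies $p\leq1/128$ and $pd\geq16$.

\step{Step 1: The prior.}
Let $n'=\lfloor n/2\rfloor$. Distribute the pairs of experts $\{1,2\},\dots,\{2n'-1,2n'\}$ among $m$
fixed groups, with at most $\lceil n'/m\rceil$ pairs in each. In every pair $\{i,i+1\}$, draw
$(x_i,x_{i+1})$ uniformly in $\{(1,0),(0,1)\}$. For every group $l\in[m]$, draw a set $W_l$ that
contains each question with probability $p$. All these draws are independent. If expert $i$ is in
group $l$, set
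\[
M_{i,k}:=\mu_l+\lambda x_i\1\{k\in W_l\}\ ,\qquad\mu_l:=2\lambda(l-1)\enspace ,
\]
and call $(l,x_i)$ the \emph{type} of $i$. These entries lie in $[0,1/2]$. If $n$ is odd, the last expert
has the row $(1,\dots,1)$ and the type $(m+1,0)$. Sorting the types in decreasing lexicographic order
makes all the columns non-increasing, so $M\in\Ciso$. The type found at each rank is deterministic.

Given an estimator $\tilde\pi$, let $\tilde x_i$ be the second coordinate of the type at rank
$\tilde\pi(i)$. A row of group $l$ is at squared distance at least $\lambda^2|W_l|$ from every row of
another type. Writing $l(i)$ for the group of $i$, we deduce that
\begin{equation}\label{eq:assouad}
\|M_{\tilde\pi^{-1}}-M_{\pi^{*-1}}\|_F^2\geq\lambda^2\sum_{i=1,3,\dots,2n'-1}|W_{l(i)}|\,\1\{\tilde x_i\neq x_i\}\enspace .
\end{equation}

\step{Step 2: One pair cannot be ordered.}
Fix a pair $\{i,i+1\}$ in group $l$, and condition on the values of $x$ in all the other pairs. Let
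$\P_{10}$, $\P_{01}$ and $\P_{00}$ be the distributions of $Y$ when $(x_i,x_{i+1})$ is set to $(1,0)$,
$(0,1)$ and $(0,0)$. Under each of them the columns of $Y$ are i.i.d. Fix a column $k$, and let $O$
be the vector of its entries other than $Y_{i,k}$. This vector has the same distribution under
$\P_{10}$ and $\P_{00}$. Given $O$, the sign $Y_{i,k}$ has mean $\mu_l$ under $\P_{00}$ and mean
$\mu_l+\lambda\theta$ under $\P_{10}$, where $\theta:=\P[k\in W_l\mid O]$. The $\chi^2$ divergence
between these two conditional distributions is
$\lambda^2\theta^2/(1-\mu_l^2)\leq\frac43\lambda^2\theta^2$. By the chain rule,
\[
\mathrm{KL}(\P_{10},\P_{00})\leq\tfrac43\,d\lambda^2\,\E[\theta^2]\enspace .
\]
We claim that $\E[\theta^2]\leq2p^2$. This is clear if $p=1$. Otherwise, let $f_1$ and $f_0$ be the
probability mass functions of $O$ given $k\in W_l$ and given $k\notin W_l$. They differ only through $s$
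independent signs, whose means are $\mu_l+\lambda$ and $\mu_l$ respectively. Here
$s\leq n'/m\leq m^2/2$ is the number of other pairs in the group. Hence
\[
\E[\theta^2]=\sum_o\frac{p^2f_1(o)^2}{pf_1(o)+(1-p)f_0(o)}
\leq\frac{p^2}{1-p}\sum_o\frac{f_1(o)^2}{f_0(o)}
\leq\frac{p^2}{1-p}\Big(1+\frac43\lambda^2\Big)^s\leq\frac{e^{1/24}p^2}{1-p}\leq2p^2\enspace .
\]
It follows that $\mathrm{KL}(\P_{10},\P_{00})\leq1/96$, and so $\mathrm{TV}(\P_{10},\P_{00})\leq1/8$. The
same bound holds for $\P_{01}$. Therefore $\mathrm{TV}(\P_{10},\P_{01})\leq1/4$ and
$\P[\tilde x_i\neq x_i]\geq3/8$.

\step{Step 3: Conclusion.}
By Chebyshev's inequality, $\P[|W_l|<pd/2]\leq4(1-p)/(pd)\leq1/4$. Each term of the sum
in~\eqref{eq:assouad} is thus at least $pd/2$ with probability at least $3/8-1/4=1/8$. The expected
loss is at least $n'\lambda^2pd/16=n'\lambda\sqrt d/256$. \qed

\end{document}
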